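# THE RANK NEEDED FOR TIME-UNIFORM ACCURACY OF INCREMENTAL SINGULAR VALUE DECOMPOSITION IN A MOVING WINDOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental singular value decomposition (SVD) maintains a rank-$r$ model of a data matrix while rows are appended and removed. The error bounds of Jiang and Chaudhuri treat the two operations separately and grow with the number of updates. In this paper, we analyze the same algorithm, in exact arithmetic, for any sequence of appends and oldest-first removals that keeps at most $w$ rows. If $1\le k\le w/2$ and $r\ge 20k\ln(w/k)$, then every computed singular value has error at most $140\sqrt{rw}\,\tau$, where $\tau$ is the largest $(k+1)$th singular value of any window so far. This holds after any number of updates and needs neither a spectral gap nor randomness. The logarithm is necessary. For an absolute constant $c>0$ and $4\le k<r\le ck\ln(w/k)$, the error can grow exponentially although all but the first few windows have rank at most $k$. For $3\le k\le r\le w/2$, the error can reach $(\sqrt{kw}/30-1)\tau$.

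**Key words.** Singular value decomposition, Streaming data, Moving window, Downdating, Error analysis.

**AMS subject classifications.** 15A18, 65F55, 68W27.

## 1. Introduction

Many applications of streaming data need a model of the recent observations only. A common arrangement is a moving window, in which each new observation displaces the oldest one. Recomputing a model for every window is expensive, so an online method updates it instead. Because such a method may run indefinitely, it matters whether its errors leave the window together with the data that caused them.

Incremental SVD is a standard method of this kind. It goes back to Bunch and Nielsen [4], and its truncated forms were developed by Zha and Simon [15] and Brand [2], among others. Chahlaoui et al. [5] bounded the error for a growing matrix in terms of the discarded singular values, and Baker et al. [1] unified several such methods. Fareed and Singler [7] bounded the error by a sum of truncation tolerances. Zhang [16] reduced this linear accumulation to a square root in a low-rank regime. Staykov [13] gave a cumulative a posteriori bound for appends and entry updates. Ghashami and Phillips [8] and Desai et al. [6] showed that adversarial appends can make the method inaccurate. Braverman et al. [3] and Yin et al. [14] obtained moving-window guarantees for other algorithms, based on sampling and on shrinking singular values.

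The closest work is that of Jiang and Chaudhuri [11], who accelerated the updates and asked how the stored rank $r$ affects accuracy. For appends, their Theorem 4.1 bounds the singular value error by a sum over the previous steps of $\sigma_{r+1}+2\rho^2$, where $\rho$ is the residual norm of the new row. For removals, their Theorem 4.4 gives a bound that at least doubles at each step. Neither theorem covers the moving windows used in their experiments. To our knowledge, no error bound for this algorithm in a moving window was known to hold uniformly in time for arbitrary data.

We prove such a bound and determine the order of the rank that it requires. We assume exact arithmetic, oldest-first removal, and at most $w$ rows at a time.

- Theorem 3.1 bounds the error using only the singular values discarded while the current rows were arriving, together with the initial error if an initial row remains. It covers both settings of [11] and their mixtures.
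- Theorem 4.1, the main result, gives the error bound $140\sqrt{rw}\,\tau$ at all times when $k\le w/2$ and $r\ge20k\ln(w/k)$. Here $\tau$ bounds the $(k+1)$th singular value of each window. The dominant subspace may change arbitrarily over time.
- Theorem 4.3 shows that no time-uniform bound in terms of $\tau$ exists when $4\le k<r\le ck\ln(w/k)$.
- Theorem 4.5 shows that, for $3\le k\le r\le w/2$, the factor $\sqrt{rw}$ cannot be reduced below order $\sqrt{kw}$.

Section 2 recalls the tools and the algorithm. Section 3 studies how discarded terms accumulate, and Section 4 relates rank to accuracy. Section 5 lists remaining questions.

Capital letters generally denote matrices. Singular values $\sigma_j$ are listed in decreasing order and extended by zeros. The spectral, Frobenius, and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$. We write $X\preceq Y$ if $Y-X$ is positive semidefinite. All projectors are orthogonal.

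## 2. Preliminary research

This section collects the standard results that we use and writes the algorithm in terms of projectors.

### 2.1. Standard tools

The inequalities of Weyl and Horn [10, Section 3.3] state that

$$\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y),\qquad \sigma_{i+j-1}(XY)\le\sigma_i(X)\sigma_j(Y),\tag{2.1}$$

$$\prod_{i\le j}\sigma_i(XY)\le\prod_{i\le j}\sigma_i(X)\sigma_i(Y).\tag{2.2}$$

In particular, $|\sigma_j(X)-\sigma_j(Y)|\le\|X-Y\|_2$. We also use $\sigma_j(X)\le\|X\|_*/j$, $\|XY\|_*\le\|X\|_*\|Y\|_2$, and $\|XY\|_*\le\|X\|_F\|Y\|_F$, as well as the Sherman–Morrison formula [9].

The Poincaré–Miranda theorem [12] concerns a continuous map from a closed box in $\mathbb R^d$ to $\mathbb R^d$. If each component $j$ is nonpositive on the lower $j$th face and nonnegative on the upper $j$th face, then the map has a zero.

### 2.2. The basic incremental SVD algorithm

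A *stream* is a sequence of real matrices $A_0,A_1,\dots$, each with between $1$ and $w$ rows. Each step either appends a row or removes the oldest row. In a *fixed-length window*, $A_0$ has $w-1$ rows and the two operations alternate, starting with an append.

The algorithm stores the SVD of a matrix $\hat A_t$ of rank at most $r$. Initially, $\hat A_0$ is a rank-$r$ truncated SVD of $A_0$.

- If step $s$ is an append, the new row is appended to $\hat A_{s-1}$ to form $M_s$, and $\hat A_s$ is a rank-$r$ truncated SVD of $M_s$. Ties may be broken arbitrarily. The discarded singular value is $\eta_s=\sigma_{r+1}(M_s)$.
- If step $s$ is a removal, the oldest row of $\hat A_{s-1}$ is deleted.

These are the updates of [11, Sections 2.2 and 3]. Write $E_t=A_t-\hat A_t$, and let $\rho_s$ be the distance from an appended row to the row space of $\hat A_{s-1}$. Equation (2.1) gives

$$\eta_s\le\rho_s,\qquad \eta_s\le\sigma_r(\hat A_{s-1}).\tag{2.3}$$

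### 2.3. The updates as projections

Fix a finite time horizon and number the rows in order of arrival. Pad all matrices with zero rows so that each row keeps its position. Let $I_t$ be the index set of the rows of $A_t$, and let $R_t$ be the coordinate projector onto $I_t$. Let $P_t$ be the projector onto the column space of $\hat A_t$, so that $P_t\preceq R_t$.

Suppose step $s$ appends row $i$. The column space of $M_s$ lies in the range of $P_{s-1}+e_ie_i^\top$, and $\operatorname{rank}\hat A_s\ge\operatorname{rank}\hat A_{s-1}$. Hence there is a vector $u_s$, of norm one or zero, such that

$$P_s+u_su_s^\top=P_{s-1}+e_ie_i^\top.\tag{2.4}$$

Since $\hat A_s=P_sM_s$, the vector $b_s=M_s^\top u_s$ satisfies

$$M_s-\hat A_s=u_sb_s^\top,\qquad\|b_s\|_2=\eta_s.\tag{2.5}$$

Set $\Pi_s=I-u_su_s^\top$ for an append and $\Pi_s=I-e_oe_o^\top$ for the removal of row $o$. In both cases, $\Pi_s$ maps the range of $P_{s-1}$ into the range of $P_s$, and it fixes the coordinates of rows that have not arrived. Let $\Phi(t,s)=\Pi_t\cdots\Pi_{s+1}$, which has norm at most one. If $H$ consists of the rows appended in steps $s+1,\dots,t$, then

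$$\hat A_t=\Phi(t,s)(\hat A_s+H).\tag{2.6}$$

## 3. Accumulation of discarded terms

When rows are only appended, the vectors $u_s$ are mutually orthogonal, a fact that underlies the analysis in [5]. Removals destroy this orthogonality. In this section, we show that the loss is controlled by $r$.

Call a time $t$ *renewed* if $A_t$ contains no row of $A_0$. In that case, let $t^-$ be the time just before the oldest row of $A_t$ was appended. Otherwise, let $t^-=0$. Let $S_t$ be the set of append steps in $(t^-,t]$, and let $\nu_t$ be the number of removals in that interval. Every row appended at a step in $S_t$ is still present at time $t$, so $|S_t|\le w$.

**Theorem 3.1.** *For every stream and all $t$ and $j$,*

$$|\sigma_j(A_t)-\sigma_j(\hat A_t)|\le\|E_t\|_2\le\varepsilon_t+\Big((1+\min\{r,\nu_t\})\sum_{s\in S_t}\eta_s^2\Big)^{1/2},\tag{3.1}$$

*where $\varepsilon_t=0$ if $t$ is renewed and $\varepsilon_t=\sigma_{r+1}(A_0)$ otherwise.*

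*Proof.* Let $W_t$ have columns $R_tu_s$, and let $B_t$ have rows $b_s^\top$, for $s\in S_t$. An append adds $u_sb_s^\top$ to the error. A removal up to time $t$ changes only a row outside $I_t$. Also $R_tE_{t^-}=R_tE_0$, both sides being zero if $t$ is renewed. Therefore

$$E_t=R_tE_0+W_tB_t,\qquad\|B_t\|_F^2=\sum_{s\in S_t}\eta_s^2.\tag{3.2}$$

It remains to bound $W_t$.

**Lemma 3.2.** *We have $\|W_t\|_2^2\le1+\min\{r,\nu_t\}$ and $\|P_tW_t\|_F^2\le r$.*

*Proof.* Write $R=R_t$. Let $O$ be the coordinate projector onto the $\nu_t$ rows removed in $(t^-,t]$.

Suppose a step $s$ in this interval removes row $o$. The matrix $\Pi_sP_{s-1}\Pi_s$ is positive semidefinite, has norm at most one, and has the same range as $P_s$. Thus

$$\Delta_s:=P_s-\Pi_sP_{s-1}\Pi_s\succeq0.$$

A removal does not increase rank, so $\operatorname{tr}\Delta_s\le e_o^\top P_{s-1}e_o$. Since $O+R\preceq I$,

$$\operatorname{tr}(OP_s)=\operatorname{tr}(OP_{s-1})-e_o^\top P_{s-1}e_o+\operatorname{tr}(O\Delta_s)\le\operatorname{tr}(OP_{s-1})-\operatorname{tr}(R\Delta_s).$$

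At an append, Eq. (2.4) shows that $\operatorname{tr}(OP_s)$ does not increase, because $Oe_i=0$. Hence $\Delta=\sum R\Delta_sR$, summed over the removals, satisfies

$$\operatorname{tr}\Delta\le\operatorname{tr}(OP_{t^-})\le\min\{r,\nu_t\}.$$

Next, sum the changes of $RP_sR$ over $(t^-,t]$. With $i$ ranging over the appended rows, this gives

$$W_tW_t^\top+P_t=RP_{t^-}R+\sum_ie_ie_i^\top+\Delta\preceq R+\Delta.$$

The first claim follows. Multiplying on both sides by $P_t$ gives $P_tW_tW_t^\top P_t\preceq P_t\Delta P_t$, and taking traces proves the second. ∎

Lemma 3.2 and Eq. (3.2) give Eq. (3.1). □

Consider the two settings of [11]. If rows are only removed, Eq. (3.1) bounds the error by $\sigma_{r+1}(A_0)$, with no doubling. If rows are only appended, Eq. (2.6) shows that $M_s$ is a contraction times $A_s$. The error is then at most

$$\sigma_{r+1}(A_0)+\Big(\sum_{s=1}^t\min\{\sigma_{r+1}(A_s),\rho_s\}^2\Big)^{1/2}.$$

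The first special case is elementary, and the second is known in substance [5]. In a mixed stream, $\eta_s\le\sigma_{r+1}(A_s)$ can fail, and bounding $\eta_s$ is the main difficulty.

## 4. Rank and accuracy

A truncation mixes old rows into new ones. Directions that have left the data can therefore survive in the model, where they occupy rank and force further truncations. How much rank prevents this effect from feeding on itself? This section answers the question up to a constant factor.

### 4.1. The case of sufficient rank

**Theorem 4.1.** *Suppose $1\le k\le w/2$ and $r\ge20k\ln(w/k)$. For any stream and any time $t$, let $\tau=\max_{0\le s\le t}\sigma_{k+1}(A_s)$. Then $\eta_s\le136\tau$ for every append step $s\le t$, and for every $j$,*

$$|\sigma_j(A_t)-\sigma_j(\hat A_t)|\le\|A_t-\hat A_t\|_2\le140\sqrt{rw}\,\tau.\tag{4.1}$$

*Proof.* We first measure how quickly the algorithm forgets an earlier model.

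**Lemma 4.2.** *Suppose $t_0,\dots,t_{a-1}$ are renewed and $t_{i+1}=t_i^-$ for $0\le i<a$. Then $T_a=\Phi(t_0,t_a)P_{t_a}$ satisfies, for $a\ge1$,*

$$\sigma_j(T_a)\le(1+j/r)^{-a/2},\qquad\|T_a\|_*\le4r/a.\tag{4.2}$$

*Proof.* Let $t$ be renewed, and put $T=\Phi(t,t^-)P_{t^-}$ and $F=P_tW_t$. Given $y$, define $y_{t^-}=P_{t^-}y$ and $y_s=\Pi_sy_{s-1}$. Define a linear map $C$ by $Cy=(u_s^\top y_{s-1})_{s\in S_t}$.

An append reduces $\|y_s\|_2^2$ by $(u_s^\top y_{s-1})^2$, and a removal does not increase it. Thus

$$\|Ty\|_2^2+\|Cy\|_2^2\le\|y\|_2^2.$$

We have $R_ty_{t^-}=0$, and removals do not change $R_ty_s$. Since $y_t$ lies in the range of $P_t$, it follows that

$$Ty=y_t=P_tR_ty_t=-FCy.$$

Suppose $\theta=\sigma_i(T)>0$. On the span of the first $i$ right singular vectors of $T$,

$$\|FCy\|_2\ge\theta\|y\|_2,\qquad\|Cy\|_2^2\le(1-\theta^2)\|y\|_2^2.$$

So $C$ is injective on this span, $\theta<1$, and the max–min principle gives $\sigma_i(F)^2\ge\theta^2/(1-\theta^2)$. Equivalently, $\sigma_i(T)^2\le f(\sigma_i(F)^2)$, where $f(x)=x/(1+x)$.

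The function $f$ is increasing and concave, and $\|F\|_F^2\le r$ by Lemma 3.2. Hence

$$\Big(\prod_{i\le j}\sigma_i(T)^2\Big)^{1/j}\le\frac1j\sum_{i\le j}f(\sigma_i(F)^2)\le f(r/j)=(1+j/r)^{-1}.$$

The matrix $T_a$ is a product of $a$ matrices of the form $T$, so Eq. (2.2) proves the first claim. Finally, $\operatorname{rank}T_a\le r$ and $\ln(1+x)\ge x/2$ on $[0,1]$. Therefore $\|T_a\|_*\le\sum_{j\ge1}e^{-aj/(4r)}\le4r/a$. ∎

If $r\ge w$, the algorithm is exact, so assume $r<w$. Since $20\ln x\ge x$ on $[2,25]$, we have $w/k>25$ and hence $r\ge64k$. Put

$$\ell=\ln(64w/r),\qquad m=\lceil\ell/\ln(5/4)\rceil.$$

Then $4<\ell\le\ln(w/k)$ and $m+1\le4.5\ell+2\le5\ell$. Thus

$$(m+1)k\le r/4,\qquad(5/4)^{-m/2}\le\tfrac18\sqrt{r/w}.\tag{4.3}$$

Fix $t_0\le t$, and assume that $\eta_s\le136\tau$ for all append steps $s\le t_0$. This is vacuous for $t_0=0$. We show that $\sigma_r(\hat A_{t_0})\le136\tau$. By Eq. (2.3), the bound on all the $\eta_s$ then follows by induction.

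Define $t_{i+1}=t_i^-$ as long as $t_i$ is renewed and $i<m$, and let $t_N$ be the last time obtained. Use the matrices $T_a$ of Lemma 4.2, with $T_0=P_{t_0}$. The rows appended in $(t_{i+1},t_i]$ are exactly those of $A_{t_i}$. For $0\le a<b\le N$, Eq. (2.6) therefore gives

$$T_a\hat A_{t_a}=T_b\hat A_{t_b}+T_a\Phi(t_a,t_b)\sum_{a\le i<b}A_{t_i}.\tag{4.4}$$

Use a truncated SVD to split each $A_{t_i}$ into a matrix of rank at most $k$ and a remainder of spectral norm at most $\tau$. The remainders in Eq. (4.4) occupy disjoint rows, so their sum has spectral norm at most $\sqrt{b-a}\,\tau$.

Apply Eq. (4.4) on the intervals $[0,1),[1,2),[2,4),[4,8),\dots$, cut off at $N$. We obtain $\hat A_{t_0}=T_N\hat A_{t_N}+X_0+Y_0$, where $\operatorname{rank}X_0\le Nk$ and, by Lemma 4.2,

$$\|Y_0\|_*\le r\tau+\sum_{i\ge0}\frac{4r}{2^i}\,2^{i/2}\tau\le15r\tau.$$

There are two cases for the remaining term. If $N<m$, then $t_N$ is not renewed, and Eq. (2.6) gives

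$$\hat A_{t_N}=\Phi(t_N,0)P_0A_0+\Phi(t_N,0)(I-R_0)A_{t_N}.$$

Splitting these two data matrices shows that $T_N\hat A_{t_N}$ is a matrix of rank at most $2k$ plus one of nuclear norm at most $2r\tau$.

If $N=m$, put $F=P_{t_m}W_{t_m}$ and $B=B_{t_m}$. Equation (3.2) gives

$$T_m\hat A_{t_m}=T_mA_{t_m}-T_mR_{t_m}E_0-T_mFB.$$

Since $\|E_0\|_2\le\tau$, the first two terms form a matrix of rank at most $k$ plus one of nuclear norm at most $2r\tau$.

In both cases,

$$\hat A_{t_0}=X+Y-T_mFB,\qquad\operatorname{rank}X\le(m+1)k\le r/4,\qquad\|Y\|_*\le17r\tau,\tag{4.5}$$

where the last term is absent if $N<m$. Let $q=\lceil r/4\rceil$, so that $\sigma_q(Y)\le68\tau$. If $N=m$, then Lemmas 3.2 and 4.2, the induction hypothesis, and Eq. (4.3) give

$$\sigma_{2q-1}(T_mFB)\le\sigma_q(T_m)\frac{\|F\|_F\|B\|_F}{q}\le\frac18\sqrt{\frac rw}\cdot\frac{\sqrt r\cdot136\sqrt w\,\tau}{r/4}=68\tau.$$

Because $\operatorname{rank}X+3(q-1)<r$, Eqs. (2.1) and (4.5) imply $\sigma_r(\hat A_{t_0})\le136\tau$. This completes the induction.

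Theorem 3.1 now gives $\|E_t\|_2\le\tau+136\sqrt{(r+1)w}\,\tau$. Since $w>r\ge64$, Eq. (4.1) follows. □

Theorem 4.1 asks only that each window be close to rank $k$. The stream as a whole may have arbitrarily large rank. A larger $r$ permits a larger $k$, so the bound can use a later singular value of the windows.

### 4.2. The case of insufficient rank

The logarithm in Theorem 4.1 counts the windows needed to forget an old error. The next result shows that it cannot be removed.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. If $4\le k<r\le ck\ln(w/k)$, then there is an infinite stream in a fixed-length window, with at most $2r$ columns, such that for all $t\ge2w$,*

$$\operatorname{rank}A_t\le k,\qquad\sigma_r(\hat A_t)\ge2^{\lfloor t/(2w)\rfloor}.\tag{4.6}$$

*In particular, $\sup_t\sigma_{k+1}(A_t)$ is finite, while the errors in $\sigma_{k+1},\dots,\sigma_r$ grow exponentially.*

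*Proof.* We first construct a block of data of rank at most two whose stored version has twice the singular values of the preceding model.

**Lemma 4.4.** *There is an absolute integer $Q\ge5$ such that, for every $d\ge2$, there are numbers $1<\mu_1\le\dots\le\mu_d$ with the following property. Suppose the rank-$d$ algorithm stores a matrix with $d+1$ columns whose nonzero squared singular values are $\mu_1,\dots,\mu_d$. Then one can append $Q^{d+1}+1$ rows such that:*

1. *the appended rows span a space of dimension at most two;*
2. *every discarded singular value is at most $1$;*
3. *at the end, the stored versions of the appended rows form a matrix whose nonzero squared singular values are $4\mu_1,\dots,4\mu_d$.*

*Proof.* **Step 1: explicit matrices.** Put $L=Q^{d+1}$ and

$$\Lambda=\operatorname{diag}(Q,Q^2,\dots,Q^d),\qquad\Xi=I-\Lambda^{-1},\qquad D=(I-\Xi^2)^{1/2}.$$

Define $K$ by $K_{ij}=D_{ii}D_{jj}/(1-\Xi_{ii}\Xi_{jj})$. Then $K-\Xi K\Xi$ is positive semidefinite of rank one.

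Let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$, where $\gamma_j\in[1/Q,4/Q]$ will be chosen below. For $0\le s\le L$, set

$$\begin{aligned}C_s&=\Xi^{L-s}\Gamma^{1/2}K\Gamma^{1/2}\Xi^{L-s},& Z_s&=D(I+C_s^{-1})^{-1}D,\\ N_s&=I-Z_s,& G_s&=(\Lambda^{-1}-Z_s)^{-1}.\end{aligned}\tag{4.7}$$

Write $X\approx Y$ if $(1-\epsilon)Y\preceq X\preceq(1+\epsilon)Y$, where $\epsilon\to0$ as $Q\to\infty$, uniformly in $d$, $s$, and $\Gamma$. This relation is preserved by congruence.

We have $K_{ii}=1$. For $i<j$, the bounds $D_{ii}^2\le2Q^{-i}$ and $1-\Xi_{ii}\Xi_{jj}\ge Q^{-i}$ give $0<K_{ij}\le2Q^{-(j-i)/2}$. Hence $\|K-I\|_2\le4/(\sqrt Q-1)$. It follows that $C_s\approx\Gamma\Xi^{2(L-s)}$ and $\|C_s\|_2=O(1/Q)$. Since $D^2\approx2\Lambda^{-1}$,

$$X_s:=\Lambda^{1/2}Z_s\Lambda^{1/2}\approx2\Gamma\Xi^{2(L-s)},\qquad\|X_s\|_2=O(1/Q).$$

Thus all matrices in Eq. (4.7) are well defined and positive definite for large $Q$. Moreover,

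$$G_s-\Lambda=\Lambda^{1/2}X_s(I-X_s)^{-1}\Lambda^{1/2}\approx2\Gamma\Lambda\Xi^{2(L-s)}.$$

Using $\Xi^{2L}\preceq e^{-2Q}I$, we obtain

$$N_s\approx I,\qquad G_0\approx\Lambda,\qquad G_L-G_0\approx2\Gamma\Lambda.\tag{4.8}$$

**Step 2: the choice of $\Gamma$.** Let $\mu_j$ and $\omega_j$ be the eigenvalues, in increasing order, of $N_0^{1/2}G_0N_0^{1/2}$ and $N_L^{1/2}(G_L-G_0)N_L^{1/2}$, respectively. They depend continuously on $\Gamma$. The numbers $\gamma_jQ^j$ increase with $j$, so Eq. (4.8) gives

$$\mu_j\approx Q^j,\qquad\omega_j\approx2\gamma_jQ^j.$$

Fix $Q$ sufficiently large, independently of $d$, and put $\gamma_1=2/Q$. Then $\mu_1>1$. For $j\ge2$, the quantity $\omega_j-4\mu_{j-1}$ is negative when $\gamma_j=1/Q$ and positive when $\gamma_j=4/Q$. By the Poincaré–Miranda theorem, we can choose $\gamma_2,\dots,\gamma_d$ so that

$$\omega_j=4\mu_{j-1},\qquad2\le j\le d.\tag{4.9}$$

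**Step 3: a recurrence.** The difference $C_s-C_{s-1}$ is positive semidefinite of rank one. Inversion reverses the order of positive definite matrices and preserves the rank of their difference. Hence $Z_s-Z_{s-1}=q_sq_s^\top$ for some vector $q_s$, and

$$N_s=N_{s-1}-q_sq_s^\top,\qquad G_s^{-1}=G_{s-1}^{-1}-q_sq_s^\top,\qquad N_s-G_s^{-1}=\Xi.\tag{4.10}$$

By positive definiteness, we can define positive numbers

$$\kappa_s=(1-q_s^\top N_{s-1}^{-1}q_s)^{1/2},\qquad\beta_s=(1-q_s^\top G_{s-1}q_s)^{1/2}.$$

The identities $\Xi C_s^{-1}\Xi=C_{s+1}^{-1}$ and $\Xi^2D^{-2}=D^{-2}-I$ give $\Xi Z_s^{-1}\Xi=Z_{s+1}^{-1}-I$. Inverting this relation yields

$$Z_s=\Xi(N_{s+1}^{-1}-I)\Xi,\qquad0\le s<L.$$

This is the classical passage between a linear recurrence and a Riccati recurrence. Subtract consecutive instances and apply the Sherman–Morrison formula to obtain

$$q_sq_s^\top=\kappa_{s+1}^{-2}\,\Xi N_s^{-1}q_{s+1}q_{s+1}^\top N_s^{-1}\Xi.$$

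Choosing the signs of $q_2,q_3,\dots$ in turn, we may therefore assume

$$\Xi N_s^{-1}q_{s+1}=\kappa_{s+1}q_s,\qquad1\le s<L.\tag{4.11}$$

**Step 4: the first $L$ rows.** We construct matrices $J_s\in\mathbb R^{(d+1)\times d}$ and unit vectors $v_s$ such that, after $s$ appends,

$$\hat A_s^\top\hat A_s=J_sG_sJ_s^\top,\qquad J_s^\top J_s=N_s,\qquad J_s^\top v_s=0.\tag{4.12}$$

By the definition of the $\mu_j$, the initial Gram matrix equals $VN_0^{1/2}G_0N_0^{1/2}V^\top$ for some $V$ with orthonormal columns. Take $J_0=VN_0^{1/2}$, and let $v_0$ be a unit vector orthogonal to its columns.

Given Eq. (4.12) at $s-1$, define

$$v_s=J_{s-1}N_{s-1}^{-1}q_s+\kappa_sv_{s-1},\qquad a_s=(v_s-J_{s-1}G_{s-1}q_s)/\beta_s,\tag{4.13}$$

and append $a_s^\top$. Direct multiplication gives $\|v_s\|_2=1$, $J_{s-1}^\top v_s=q_s$, and $a_s^\top v_s=\beta_s$. Therefore

$$(J_{s-1}G_{s-1}J_{s-1}^\top+a_sa_s^\top)v_s=v_s.$$

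Appends never decrease the leading $d$ eigenvalues of the Gram matrix, so those eigenvalues are at least $\mu_1>1$. Thus $1$ is its simple smallest eigenvalue, and the truncation multiplies every row on the right by $I-v_sv_s^\top$.

Put

$$J_s=(I-v_sv_s^\top)J_{s-1},\qquad y_s=-G_{s-1}q_s/\beta_s.$$

The stored version of $a_s$ is $J_sy_s$. By Eq. (4.10) and the Sherman–Morrison formula, $J_s^\top J_s=N_s$ and $G_s=G_{s-1}+y_sy_s^\top$. This proves Eq. (4.12) at $s$.

We next show that these rows are parallel. Since $G_sq_s=G_{s-1}q_s/\beta_s^2$,

$$a_s=\beta_sv_s+J_sy_s=\beta_s(v_s-J_sG_sq_s).$$

Equation (4.10) gives $G_s-N_s^{-1}=G_s\Xi N_s^{-1}$. By Eqs. (4.13) and (4.11),

$$\beta_{s+1}a_{s+1}=\kappa_{s+1}v_s-J_sG_s\Xi N_s^{-1}q_{s+1}=\kappa_{s+1}(v_s-J_sG_sq_s).$$

Hence $a_1,\dots,a_L$ span a line.

**Step 5: the last row.** After $L$ appends, the stored version of $a_s$ is $J_Ly_s$. These stored rows have Gram matrix $J_L(G_L-G_0)J_L^\top$. By Eq. (4.9), its nonzero eigenvalues are $\omega_1,4\mu_1,\dots,4\mu_{d-1}$.

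Append an eigenvector for $\omega_1$ with squared length $4\mu_d-\omega_1$. This number is nonnegative because $\omega_1\le\omega_2=4\mu_1$. The row lies in the current row space, so nothing is discarded, and it replaces the eigenvalue $\omega_1$ by $4\mu_d$. All three properties follow. ∎

Now put $p=\lfloor k/4\rfloor\ge k/8$. Write $r=d_1+\dots+d_p$ with $4\le d_l\le\lceil r/p\rceil$, and split $\mathbb R^{r+p}$ into orthogonal components of dimensions $d_l+1$. Let

$$b=\sum_{l=1}^p(Q^{d_l+1}+1),\qquad c=\frac1{11\ln Q}.$$

Since $d_l+1\le8r/k+2\le10r/k$, we have $3b\le kQ^{11r/k}\le w$.

The stream consists of blocks of $b$ rows, separated by gaps of $w-2b\ge b$ zero rows. The initial matrix consists of $w-1-b$ zero rows followed by block $0$. Block $0$ has $r$ orthogonal nonzero rows, padded with zeros. In each component, its squared singular values are those required by Lemma 4.4.

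Two consecutive blocks and their gap occupy exactly $w$ rows. Thus, while block $i+1$ is appended, all of block $i$ is present and all earlier blocks have left. Appending or removing zero rows does not affect the other stored rows.

Suppose the stored version of block $i$ has, in each component, $2^i$ times the singular values of block $0$. Form block $i+1$ by applying Lemma 4.4, scaled by $2^i$, to each component in turn. The Gram matrix remains block diagonal. At each append, the singular value discarded in the lemma is at most $2^i$, while the $r$ values retained across all components exceed $2^i$. The rank-$r$ algorithm therefore makes the same truncations as in the lemma, and the hypothesis holds for block $i+1$.

Each window meets at most two blocks, and every block after block $0$ has rank at most $2p$. Block $0$ has left by time $2w$, so $\operatorname{rank}A_t\le4p\le k$ from then on.

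From the completion of block $i$ until the start of block $i+1$, the stored rows of block $i$ ensure $\sigma_r(\hat A_t)\ge2^i$. Appending block $i+1$ does not decrease this singular value. Since block $i$ is complete by time $2iw$, Eq. (4.6) follows. □

The rows in this example grow at the same rate as the error. After rescaling a finite part of the stream, the rows stay bounded, $\max_t\sigma_{k+1}(A_t)$ becomes arbitrarily small, and the final error is still at least $1$.

Taking $k=r-1$ has a further consequence. For $r\ge5$ and $w\ge e^{2/c}r$, no time-uniform bound depends only on $r$, $w$, and $\sup_t\sigma_{r+1}(A_t)$. Thus $\sigma_{r+1}$, which controls appends alone and removals alone, does not control their combination.

### 4.3. The size of the error

Even with sufficient rank, the error can be a large multiple of $\tau$. As in the example of Ghashami and Phillips [8], the following construction uses a few rows to keep a new direction out of the model. It then uses removals to concentrate the resulting errors in one row.

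**Theorem 4.5.** *Suppose $3\le k\le r\le w/2$. There is a finite stream in a fixed-length window with $\sigma_{k+1}(A_s)\le1$ for all $s$ such that, at its last time $t$,*

$$\sigma_k(\hat A_t)-\sigma_k(A_t)\ge\sqrt{kw}/30-1.$$

*Proof.* We begin with a limit. Let $h\to\infty$, and suppose $(X_h,y_h)\to(X,y)$, where $X$ has $k-1$ independent columns. Let $P$ project onto their span.

The projector onto the leading $k-1$ left singular vectors of $[X_h,\ y_h/h]$ tends to $P$. Thus the rank-$(k-1)$ truncation of $[hX_h,\ y_h]$ has the form $[hX_h',\ y_h']$, with $(X_h',y_h')\to(X,Py)$. Also,

$$\sigma_k([hX_h,\ y_h])\to\|y-Py\|_2.\tag{4.14}$$

Indeed, projecting $y_h$ onto the range of $X_h$ gives the upper bound. The first $k-1$ coordinates of a corresponding unit right singular vector must then tend to zero, which gives the lower bound. In the limit, truncation is therefore least squares fitting of the last column.

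Put $p=k-2$ and $L=\lfloor w/(2p)\rfloor$. Choose an orthonormal basis of $\mathbb R^{r+1}$ consisting of $f_0,\dots,f_p,g$ and $r-k+1$ further vectors. The initial rows are, in order:

- for each $j=1,\dots,p$, a group of $L-1$ zero rows followed by $hf_j$;
- the row $hf_0$;
- twice each of the further basis vectors;
- zero rows, up to a total of $w-1$.

These rows fit because $pL+r-k+2\le w-1$. The initial matrix has rank $r$ and is stored exactly. In stage $j=1,\dots,p$, append $L$ copies of

$$\frac h{\sqrt L}(f_0+f_j)+\frac{j+2}3\,g.$$

The only nonzero row removed in this stage is $hf_j$, just after its last append.

Consider the stored rows in the span of $f_0,\dots,f_p,g$, written as $[hX_h,\ y_h]$. The limiting matrix $X$ has full column rank throughout. As long as each truncation acts on this block, its limiting last column is $X\alpha$. Appends update $\alpha$ by least squares, and removals leave it unchanged.

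We claim that stage $j$ starts with $\alpha_0=(j-1)\sqrt L/3$ and $\alpha_l=0$ for $l\ge j$. This holds for $j=1$. Within a stage, successive fits have the same normal equations as a single fit. Each earlier stage, and each row $hf_l$ with $l>j$, is fitted exactly by its own coefficient. After $i$ appends, $\alpha_0$ and $\alpha_j$ have therefore both increased by the minimizer of

$$2\delta^2+i(2\delta/\sqrt L-1)^2,$$

which is $\delta=i\sqrt L/(L+2i)$. At $i=L$, this equals $\sqrt L/3$, proving the claim.

The prediction residual of each new row has the form $L/(L+2i)\le1$. By Eq. (4.14), the smallest singular value of the block is below $2$ for large $h$. So every truncation in these stages does act on this block, and the further rows remain unchanged.

Finally, append $hf_0$ once more. Two rows of $X$ now coincide, while their last-column entries are $p\sqrt L/3$ and $0$. Since $p\ge k/3$ and $L\ge w/(4p)$, the limit in Eq. (4.14) is at least

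$$\frac{p\sqrt L}{3\sqrt2}\ge\frac{\sqrt{kw}}{6\sqrt6}>\frac{\sqrt{kw}}{15}.$$

Because $k\le r$, the final truncation preserves the $k$th singular value. Hence $\sigma_k(\hat A_t)\ge\sqrt{kw}/15$ for large $h$.

The true rows of this block span at most $k$ dimensions at all times, and at most $p+1=k-1$ dimensions at the end. Thus $\sigma_{k+1}(A_s)\le2$ for all $s$, and $\sigma_k(A_t)\le2$. Dividing all rows by $2$ completes the proof. □

This example also shows that the order of the factor $\sqrt{r+1}$ in Theorem 3.1 is optimal. Take $k=r$ and stop before the last append. Before rescaling, $\varepsilon_t=0$, $\sum\eta_s^2\le pL+o(1)$, and the error is at least $p\sqrt L/3-o(1)$. The factor must therefore be at least $\sqrt{r-2}/3$.

### 4.4. Summary

A stored rank of order $k\ln(w/k)$ separates two kinds of worst-case behavior. With $k\le w/2$ and $r\ge20k\ln(w/k)$, the error stays below a fixed multiple of the largest $\sigma_{k+1}$ of the windows. With $4\le k<r\le ck\ln(w/k)$, an initial perturbation can be amplified indefinitely. At the smallest rank allowed by Theorem 4.1, the upper bound and the lower bound of Theorem 4.5, where it applies, differ in order by $\sqrt{\ln(w/k)}$.

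## 5. Concluding remarks

We have replaced the separate, growing error bounds for appending and removing rows by a bound that covers both operations and does not depend on the length of the stream. It applies to the unmodified algorithm with oldest-first removal, and its logarithmic rank requirement is necessary up to a constant factor.

The following questions remain open:

- Can $\sqrt{rw}$ in Theorem 4.1 be replaced by $\sqrt{kw}$?
- What is the best constant in the rank threshold? We have not optimized either $20$ or $c$.
- What rank is needed when rows leave in an arbitrary order?
- How do rounding errors affect the time-uniform bound?
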